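\documentclass[12pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\TW}{\mathrm{TW}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathbf i}
\newcommand{\ee}{\mathrm e}
\newcommand{\be}{\mathbf e}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\xG}{\mathbf x^{\mathrm G}}
\newcommand{\fb}{\mathfrak b}
\newcommand{\cnt}{\mathsf N}
\newcommand{\av}[1]{\langle #1\rangle}

\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
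\newtheorem{propo}[Th]{Proposition}
\newtheorem{coro}[Th]{Corollary}
\newtheorem{lem}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Ass}[Th]{Assumption}

\begin{document}

\title[Skew-symmetric models with many weak factors]{Skew-Symmetric Factor Models with Many Weak Factors and Non-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the joint fluctuations of the leading eigenvalues of a real skew-symmetric signal-plus-noise matrix. Bykhovskaya, Espana and Fan obtained them for Gaussian noise, a fixed number of factors and, at the spectral edge, no factor of critical strength. We lift the three restrictions together. The signal may have full rank, with boundedly many factors near or above the separation threshold and with arbitrary directions. The eigenvalues below the outliers follow the Tracy--Widom $F_2$ law, or its Baik--Ben Arous--P\'ech\'e deformation when some factors are critical. For i.i.d.\ noise this holds if and only if $t^4\P(|\eps|>t)\to0$, which proves a conjecture of those authors in sharp form. Under a finite fourth moment, which cannot be weakened, we compute the joint law of the outliers and show that they are asymptotically independent of the edge. Their law is not universal, even for dense directions: skewed noise shifts an outlier by a multiple of the signed area swept out by the factor loadings.
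\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Net flows and paired comparisons are recorded in skew-symmetric matrices. For such data \citet{BEF} proposed the model
\begin{equation}\label{eq:model}
X_n=S_n+\frac1{\sqrt n}\mathcal E_n,\qquad S_n=\sum_j\theta_j\bigl(u_jv_j^\top-v_ju_j^\top\bigr),
\end{equation}
with orthonormal directions $u_j,v_j\in\R^n$ and skew-symmetric noise $\mathcal E_n$. We normalize the noise variance to one. Their main result (Theorems 3.4 and 3.5 there) describes the top eigenvalues of $\ii X_n$ when the noise is Gaussian and the sum has a fixed number of terms. A strength $\theta>1$ of multiplicity $k$ creates $k$ outliers near $\theta+1/\theta$, which fluctuate like the spectrum of a $k\times k$ GUE matrix. If no strength equals one, the next eigenvalue has an independent $\TW_2$ limit.

These hypotheses limit the use of the result. Comparison data are seldom Gaussian. A nonlinear comparison rule typically produces a mean matrix of full rank, with a long tail of weak factors. Finally, in both data sets examined by \citet{BEF} one eigenvalue lies almost at the estimated edge. Those authors conjecture that the $\TW_2$ limit holds under $4+\delta$ moments, and they list non-Gaussian outlier fluctuations and the critical regime as open problems. We solve these problems in a model that also has no restriction on the rank.

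\subsection{Signal strength}
Weak factors produce no outliers, but together they move the separation threshold from $1$ to a value $\theta_*\geq1$ and the edge from $2$ to a value $E_+\geq2$. We show that the eigenvalues near $E_+$ converge, on the scale $n^{-2/3}$, to the Airy point process deformed by the factors within $O(n^{-1/3})$ of $\theta_*$. The limit depends neither on the directions nor on the noise law. For i.i.d.\ noise, the condition $t^4\P(|\eps|>t)\to0$ is necessary and sufficient. We also determine when weak factors can be ignored: the centering at $2$ remains correct exactly when their squared strengths sum to $o(n^{1/3})$.

\subsection{Signal directions}
The outliers do depend on the directions. Each cluster is described by a small Hermitian matrix, which is the sum of an explicit additive function of the noise entries, an independent Gaussian matrix and a deterministic shift. This covers sparse directions, dense directions and all mixtures of the two. The shift comes from the third moments of the noise, which change sign across the diagonal. For i.i.d.\ noise it therefore depends on the order in which the $n$ units are listed.

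\subsection{Relation to existing theory}
For non-Gaussian skew-symmetric matrices, \citet{SS} proved bulk universality. The other close results concern real symmetric and complex Hermitian Wigner matrices. Without a signal, our tail condition is the criterion of \citet{LY}. For signals of fixed rank, non-universal outlier laws are due to \citet{CDF}, \citet{RS} and \citet{KY14}; the last two papers contain a third-moment shift. The critical law was found by \citet{BBP} and \citet{Pe}. Its universality was proved by \citet{FP} for a constant signal and by \citet{LZ} for general signals of fixed rank and inhomogeneous variances, in both cases for symmetrically distributed sub-Gaussian entries. For signals of full rank, \citet{CP} treat GUE noise, \citet{LS} and \citet{KY17} prove Tracy--Widom limits for light-tailed noise, and \citet{CD} study outliers of block diagonal signals. These fluctuation theorems do not cover the purely imaginary matrix $\ii\mathcal E_n$. Nor does any of them combine a signal of full rank, critical factors, arbitrary directions and optimal moments.

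Our proof uses two results from the literature: the self-consistent equation of \citet{HKR} and the Gaussian eigenvalue density in \citet{FILZ}. It also borrows several methods. Independence in the Gaussian case is obtained by conditioning on a minor, as in \citet{BEF}. The passage to general noise is a Green function comparison \citep{EYY} along the Bernoulli interpolation of \citet{KY17}. Resolvent bounds are transferred from a light-tailed matrix with matching moments, following the idea of \citet{LY}; we use a smooth maximum as in \citet{Ch} and a recursion for tail probabilities in the spirit of \citet{ALY}. We add two devices. A cutoff makes the exact number of eigenvalues above a level a smooth function of the entries, so that no rigidity estimate is required. In addition, the non-universal part of the outliers is held fixed while the noise is replaced in everything else. This yields their law and their independence from the edge in one step.

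\subsection{Outline of the paper}
The assumptions are stated in Section~\ref{sec:setting} and the results in Section~\ref{sec:results}. Section~\ref{sec:conclusion} lists what remains open. The proofs occupy the Appendix.

\smallskip
\noindent\textit{Notation.} For an $n\times n$ matrix $A$ we put $\av A=n^{-1}\Tr A$, $\Re A=(A+A^*)/2$, $\Im A=(A-A^*)/(2\ii)$ and $A_{uv}=u^*Av$; an integer subscript $i$ stands for the basis vector $\be_i$. The operator and Frobenius norms are $\|A\|$ and $\|A\|_{\rm F}$, and $\lambda_1(A)\geq\lambda_2(A)\geq\cdots$ are the eigenvalues of a Hermitian $A$. The letter $e=(i,j)$ runs over pairs $1\le i<j\le n$, and $J_e=\ii(\be_i\be_j^\top-\be_j\be_i^\top)$. A standard GUE matrix $\mathcal G$ is normalized so that $\Tr T\mathcal G\sim\mathcal N(0,\Tr T^2)$ for Hermitian $T$.

\section{Setting}\label{sec:setting}

Every real skew-symmetric $S_n$ has the form \eqref{eq:model} with $\lfloor n/2\rfloor$ terms and strengths $\theta_1\geq\theta_2\geq\cdots\geq0$. Strengths and directions are deterministic and may depend on $n$. Write $\eps_e=(\mathcal E_n)_{ij}$ and
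\[
W=\frac1{\sqrt n}\sum_e\eps_eJ_e,\qquad H_n=\ii X_n=W+\ii S_n,\qquad\lambda_j=\lambda_j(H_n).
\]
The vector $w_j=(u_j-\ii v_j)/\sqrt2$ and its conjugate are eigenvectors of $\ii S_n$ with eigenvalues $\theta_j$ and $-\theta_j$. A noise variance $\sigma^2\neq1$ is handled by dividing $X_n$ by $\sigma$.

\begin{Ass}\label{ass:noise}
For each $n$ the variables $\eps_e$ are independent, with mean zero and variance one. Their laws may depend on $n$ and $e$, and
\begin{equation}\label{eq:tail}
\lim_{t\to\infty}\ \sup_{n,e}\ t^4\,\P(|\eps_e|>t)=0.
\end{equation}
\end{Ass}

Fix $r\geq0$. We call the factors with $j>r$ weak and collect them in
\[
D=\ii\sum_{j>r}\theta_j\bigl(u_jv_j^\top-v_ju_j^\top\bigr).
\]
The role of the map $\theta\mapsto\theta+1/\theta$ is taken over by
\begin{equation}\label{eq:f}
f(\theta)=\theta+\av{(\theta-D)^{-1}}=\theta+\frac1\theta+\frac2n\sum_{j>r}\frac{\theta_j^2}{\theta(\theta^2-\theta_j^2)}.
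\end{equation}
On $(\theta_{r+1},\infty)$ this function is strictly convex and has a unique minimizer $\theta_*$. Set
\[
E_+=f(\theta_*),\qquad\gamma=\bigl(f''(\theta_*)/2\bigr)^{1/3}.
\]

\begin{Ass}\label{ass:signal}
There are a constant $\delta>0$ and fixed integers $0\leq m\leq r$ such that $\theta_1\leq1/\delta$, $\theta_j\geq\delta$ for $j\leq r$, and the following conditions hold.
\begin{enumerate}
\item[(a)] The strengths $\theta_1,\dots,\theta_m$ take values $\vartheta_1>\cdots>\vartheta_s$ with fixed multiplicities $k_1,\dots,k_s$. These values are at least $\delta$ apart, and $\vartheta_s\geq\theta_*+\delta$.
\item[(b)] For $m<j\leq r$, we have $\gamma n^{1/3}(\theta_j-\theta_*)\to\tau_j\in[-\infty,\infty)$.
\item[(c)] The weak factors satisfy $\theta_{r+1}\leq\theta_*-\delta$.
\end{enumerate}
\end{Ass}

A factor in (b) is critical if $\tau_j$ is finite. Jensen's inequality gives $1=\av{(\theta_*-D)^{-2}}\geq\theta_*^{-2}$. Hence (c) holds whenever $\theta_{r+1}\leq1-\delta$, however many weak factors there are. The model of \citet{BEF} is the case of $D=0$ and fixed strengths. It always satisfies Assumption~\ref{ass:signal}, with $\theta_*=\gamma=1$ and $E_+=2$.

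\section{Eigenvalue asymptotics}\label{sec:results}

\subsection{Second-order asymptotics}
We first describe the two limiting objects. Let $\Xi_1>\Xi_2>\cdots$ be the points of the determinantal process with the kernel of \citet{BBP},
\begin{equation}\label{eq:Ktau}
K_\tau(\xi,\xi')=\frac1{(2\pi\ii)^2}\iint\frac{\ee^{\zeta'^3/3-\zeta'\xi'}}{\ee^{\zeta^3/3-\zeta\xi}}\prod_{j:\,\tau_j>-\infty}\frac{\zeta'-\tau_j}{\zeta-\tau_j}\ \frac{d\zeta\,d\zeta'}{\zeta'-\zeta}.
\end{equation}
Here $\zeta$ runs over the rays leaving $A-1$ at angles $\pm3\pi/4$, and $\zeta'$ over the rays leaving $A+1$ at angles $\pm\pi/4$. Both contours are oriented upwards, and $A-1$ exceeds $0$ and every $\tau_j$. Without critical factors, $K_\tau$ is the Airy kernel and $\Xi_1\sim\TW_2$.

For the $\ell$th cluster of outliers, put
\begin{gather*}
p_\ell=\sum_{h<\ell}k_h,\qquad\rho_\ell=f(\vartheta_\ell),\qquad a_\ell=f'(\vartheta_\ell)\in(0,1),\\
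V_\ell=(w_{p_\ell+1}\ \cdots\ w_{p_\ell+k_\ell}),\qquad\mu_{\ell,i}=\bigl((\vartheta_\ell-D)^{-1}\bigr)_{ii}.
\end{gather*}
For $e=(i,j)$, define the Hermitian $k_\ell\times k_\ell$ matrices
\begin{gather*}
\alpha_{\ell,e}=V_\ell^*J_eV_\ell,\qquad\beta_{\ell,e}=\frac1{\sqrt n}V_\ell^*\bigl(\mu_{\ell,j}\be_i\be_i^\top+\mu_{\ell,i}\be_j\be_j^\top\bigr)V_\ell,\\
\fb_\ell=\frac1n\sum_e\E[\eps_e^3]\,\mu_{\ell,i}\,\mu_{\ell,j}\,\alpha_{\ell,e}.
\end{gather*}
Let $(\Gamma_\ell)_{\ell\le s}$ be centered, jointly Gaussian Hermitian matrices, independent of the noise, such that for all Hermitian $T_\ell$
\begin{equation}\label{eq:Gamma}
\operatorname{Var}\Bigl(\sum_\ell\Tr T_\ell\Gamma_\ell\Bigr)=\sum_\ell(a_\ell^{-1}-1)\Tr T_\ell^2-2\sum_e\Bigl(\sum_\ell\Tr T_\ell\beta_{\ell,e}\Bigr)^2.
\end{equation}
The proof shows that this form is positive definite for large $n$. Finally, set
\begin{equation}\label{eq:calY}
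\mathcal Y_\ell=\sum_e\bigl[\alpha_{\ell,e}\,\eps_e+\beta_{\ell,e}(\eps_e^2-1)\bigr]+\fb_\ell+\Gamma_\ell.
\end{equation}

\begin{Th}\label{thm:main}
Let Assumptions~\ref{ass:noise} and~\ref{ass:signal} hold, and fix $q\geq1$.
\begin{enumerate}
\item[(i)] As $n\to\infty$,
\[
\mathbf T_n:=\Bigl(\frac{n^{2/3}}\gamma(\lambda_{m+k}-E_+)\Bigr)_{k\leq q}\Longrightarrow(\Xi_k)_{k\leq q}.
\]
\item[(ii)] Suppose also that $\sup_{n,e}\E\eps_e^4<\infty$, and take $(\Xi_k)$ independent of $(\mathcal Y_\ell)$. Then the two sequences of random vectors
\[
\Bigl(\bigl(\sqrt n(\lambda_{p_\ell+b}-\rho_\ell)\bigr)_{\ell\le s,\,b\le k_\ell},\ \mathbf T_n\Bigr)\quad\text{and}\quad\Bigl(\bigl(a_\ell\lambda_b(\mathcal Y_\ell)\bigr)_{\ell\le s,\,b\le k_\ell},\ (\Xi_k)_{k\leq q}\Bigr)
\]
are tight, and the L\'evy--Prokhorov distance between their laws tends to zero.
\end{enumerate}
\end{Th}

Part (ii) compares two sequences because, for arbitrary directions, the law of $\mathcal Y_\ell$ need not converge. For i.i.d.\ entries with a fixed law, a finite fourth moment implies \eqref{eq:tail}. Both parts therefore hold under the assumptions that \citet{BEF} use for first-order limits.

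\smallskip
\paragraph*{\textit{Outlier fluctuations.}}
Two cases of \eqref{eq:calY} are particularly simple.

\begin{coro}\label{cor:directions}
Let the hypotheses of Theorem~\ref{thm:main}(ii) hold.
\begin{enumerate}
\item[(i)] If the noise is Gaussian, or if $\max_{j\leq m}\|w_j\|_\infty\to0$, then $\mathcal Y_\ell$ may be replaced by $a_\ell^{-1/2}\mathcal G_\ell+\fb_\ell$, with independent standard GUE matrices $\mathcal G_\ell$.
\item[(ii)] If $S_n=\theta(\be_1\be_2^\top-\be_2\be_1^\top)$ with a fixed $\theta>1$, and the entries are i.i.d.\ copies of $\eps$, then
\[
\sqrt n\Bigl(\lambda_1-\theta-\frac1\theta\Bigr)\Longrightarrow\Bigl(1-\frac1{\theta^2}\Bigr)\Bigl[\eps+\mathcal N\Bigl(0,\frac1{\theta^2-1}+\frac{\E\eps^4-3}{2\theta^2}\Bigr)\Bigr],
\]
where the two summands are independent.
\end{enumerate}
\end{coro}

For Gaussian noise and $D=0$, part (i) gives back the theorem of \citet{BEF}. For i.i.d.\ noise and a single dense factor of strength $\theta>1$, it reads
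\begin{gather*}
\sqrt n\Bigl(\lambda_1-\theta-\frac1\theta\Bigr)-\frac{\theta^2-1}{\theta^4}\,\E[\eps^3]\,\mathcal A_n\Longrightarrow\mathcal N\Bigl(0,1-\frac1{\theta^2}\Bigr),\\
\mathcal A_n=\frac1n\sum_{i<j}(u_{1,i}v_{1,j}-v_{1,i}u_{1,j}).
\end{gather*}
The number $\mathcal A_n$ is twice the signed area between the planar path $k\mapsto n^{-1/2}\sum_{i\leq k}(u_{1,i},v_{1,i})$ and its chord. For the loadings $\sqrt{2/n}\,(\cos(\pi i/n),\sin(\pi i/n))$ it tends to $2/\pi$. A confidence interval for $\theta$ derived under Gaussian noise can thus have the wrong asymptotic coverage even when the directions are dense.

\smallskip
\paragraph*{\textit{Edge fluctuations and testing.}}
By Theorem~\ref{thm:main}(i), the test that compares $n^{2/3}(\lambda_1-2)$ with a quantile $t_\alpha$ of $\TW_2$ keeps its level, in the model of fixed rank, for all noise satisfying \eqref{eq:tail}. Its power against critical alternatives tends to $\P(\Xi_1>t_\alpha)$. The next result says how much weak structure this test tolerates.

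\begin{coro}\label{cor:weak}
Let Assumption~\ref{ass:noise} hold. Suppose that $\theta_1,\dots,\theta_r$ are fixed, positive and different from one, with $m$ of them larger than one. Suppose also that $\theta_{r+1}\leq1-\delta$ and $\Sigma_n:=\sum_{j>r}\theta_j^2=o(n)$. Then $n^{2/3}(\lambda_{m+1}-2)\Rightarrow\TW_2$ if and only if $\Sigma_n=o(n^{1/3})$.
\end{coro}

For instance, strengths decaying like $j^{-a}$ may be ignored exactly when $a>1/3$.

\subsection{Necessity of the moment assumptions}
Neither moment condition in Theorem~\ref{thm:main} can be relaxed.

\begin{Th}\label{thm:sharp}
Let the $\eps_e$ be i.i.d.\ copies of a fixed variable $\eps$ with mean zero and variance one.
\begin{enumerate}
\item[(i)] If \eqref{eq:tail} fails, then $\limsup_n\P(\lambda_{m+1}>K)>0$ for every $K$ and every signal satisfying Assumption~\ref{ass:signal}. Hence the conclusion of Theorem~\ref{thm:main}(i) is equivalent to \eqref{eq:tail}.
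\item[(ii)] For the signal in Corollary~\ref{cor:directions}(ii), the sequence $\sqrt n(\lambda_1-\theta-1/\theta)$ is tight if and only if $\E\eps^4<\infty$.
\end{enumerate}
\end{Th}

Student's $t_4$ law just violates \eqref{eq:tail}. The departure from $\TW_2$ that \citet{BEF} observe for this law in simulations therefore persists as $n\to\infty$.

\section{Conclusion}\label{sec:conclusion}

The $\beta=2$ edge behavior of skew-symmetric factor models requires neither Gaussian noise nor low rank, and it extends through the critical window. The outliers retain information about the noise law and the directions, but they remain asymptotically independent of the edge.

Several regimes are not covered. We exclude strengths with $n^{-1/3}\ll\theta_j-\theta_*\ll1$, and the number of factors near or above the threshold is bounded. The noise entries are independent and have a common variance. Finally, when $\Sigma_n$ is not $o(n^{1/3})$, a feasible test needs an estimate of $E_+$ with error $o(n^{-2/3})$, which we have not constructed.

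\appendix

\section{Preliminaries and general estimates}\label{app:prelim}

This section contains the resolvent bounds. Section~\ref{app:gauss} treats Gaussian noise, Section~\ref{app:compare} develops the comparison, and Section~\ref{app:proofs} completes the proofs. Assumption~\ref{ass:signal} is in force throughout.

\subsection{Notation and algebraic preliminaries}
Constants $c,C>0$ do not depend on $n$. An event is \emph{overwhelming} if its probability is $1-O(n^{-K})$ for every $K$. We write $X\prec Y$ or $X=O_\prec(Y)$ if $\{|X|\leq n^\epsilon Y\}$ is overwhelming for each $\epsilon>0$, and we use the same notation for deterministic $X$. For a matrix, $A=O_\prec(Y)$ means that $A_{uv}\prec Y$ for deterministic unit vectors $u,v$. All bounds are uniform in such vectors, in indices and in spectral parameters. For variables bounded by a power of $n$, a bound $X\prec Y$ with deterministic $Y\geq n^{-C}$ is equivalent to the same bound on every $L^k$ norm. We may therefore use it inside expectations and integrals.

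Let $U$ have columns $w_1,\dots,w_r,\bar w_1,\dots,\bar w_r$, and let $\Theta=\diag(\theta_1,\dots,\theta_r,-\theta_1,\dots,-\theta_r)$. Put
\[
H_0=W+D,\qquad G(z)=(H_0-z)^{-1},\qquad\text{so that}\quad H_n=H_0+U\Theta U^*,\quad DU=0.
\]
The number of eigenvalues of a Hermitian matrix $A$ exceeding $E$ is denoted by $\cnt(A,E)$. The resolvent identity and Ward's identity $\|G(z)u\|_2^2=\Im G_{uu}(z)/\Im z$ give
\begin{multline}\label{eq:move}
|G_{uv}(z)-G_{uv}(z')|\\
\leq\frac{|z-z'|}{\Im z'}\Bigl(1+\frac{|z-z'|}{\dist(z,\spec H_0)}\Bigr)\sqrt{\Im G_{uu}(z')\,\Im G_{vv}(z')}.
\end{multline}
The same inequality holds for any Hermitian matrix in place of $H_0$.

For $\Im z>0$, the equation $f(\omega)=z$ has a unique solution $\omega(z)$ with $\Im\omega\geq\Im z$, and $\omega(z)-z$ is the Stieltjes transform of a probability measure \citep[Section 1.4]{HKR}. Put $M(z)=(D-\omega(z))^{-1}$. Then
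\[
\av M=\omega-z,\qquad MU=-U/\omega,\qquad f'(\omega)=1-\av{M^2}.
\]
Let $b_1,\dots,b_n$ be the eigenvalues of $\theta_*-D$. They lie in $[\delta,C]$ and satisfy
\begin{equation}\label{eq:b}
\frac1n\sum_kb_k^{-1}=E_+-\theta_*,\qquad\frac1n\sum_kb_k^{-2}=1,\qquad\frac1n\sum_kb_k^{-3}=\gamma^3.
\end{equation}

\begin{lem}\label{lem:det}
Let $z=E+\ii\eta$ with $E_+\leq E\leq C$ and $0<\eta\leq2$. The boundary value $\omega(E)$ is the solution of $f(\omega)=E$ in $[\theta_*,\infty)$, and
\[
\|M(z)\|\leq C,\qquad|1-\av{M(z)^2}|\geq c|z-E_+|^{1/2},\qquad\|M(z)-M(E)\|\leq\frac{C\eta}{|z-E_+|^{1/2}}.
\]
Moreover, $\Im\omega(E_++\ii\eta)\geq c\sqrt\eta$.
\end{lem}

\begin{proof}
For $y>0$ we have $\Re f(\theta_*+\ii y)=\theta_*+n^{-1}\sum b_k/(b_k^2+y^2)<E_+$. Thus $h=\omega(z)-\theta_*$ is never purely imaginary on the connected set $\{\Re z\geq E_+,\ \Im z>0\}$. Since $\Re h>0$ for large $\Re z$, it is positive throughout. Hence $\|M\|\leq1/\delta$ and $|h|\leq C$. By \eqref{eq:b},
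\[
z-E_+=\frac{h^2}n\sum_k\frac1{b_k^2(b_k+h)}.
\]
Each summand has real part at least $c$. So $|h|^2\asymp|z-E_+|$, and $z-E_+=\gamma^3h^2(1+O(h))$ gives the last claim. For small $h$ we have $f'(\omega)=2\gamma^3h+O(h^2)$, while in general
\[
|f'(\omega)|\geq1-\frac1n\sum_k|b_k+h|^{-2}\geq c|h|^2.
\]
Therefore $|f'(\omega)|\geq c|h|$. Integrating $\omega'=1/f'(\omega)$ gives the existence of $\omega(E)$ and the third bound. The middle expression in the last display equals $\eta/\Im\omega$, so $\omega(E)$ is real.
\end{proof}

We use two kinds of spectral parameters. Each comes with an exponent $p$, the error size $\psi=n^{-1/p}$ and a Hermitian matrix $M_0$.
\begin{itemize}
\item An \emph{edge point} satisfies $|z-E_+|\leq n^{-2/3+o(1)}$ and $\Im z\geq n^{-2/3-o(1)}$. Here $p=3$ and $M_0=M(E_+)$.
\item An \emph{outer point} is $z=E+\ii n^{-1/2}$ with $E_++c\leq E\leq C$. Here $p=2$ and $M_0=M(E)$.
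\end{itemize}

\subsection{Resolvent estimates for light tails}
In this subsection the $\eps_e$ are independent and standardized, and each of their moments is bounded uniformly. A direct calculation gives $\E[WAW]=\av AI-A^\top/n$. Put
\[
\Pi(A)=I+(z+\av A-D)A-A^\top A/n.
\]
We use Lemma 1.4 and Theorem 1.5 of \citet{HKR}. They apply to any Hermitian $W$ with independent centered upper-triangular entries such that $\sqrt nW_{ij}$ has uniformly bounded moments, and they state the following. The equation $\Pi(\widetilde M)=0$ has a unique solution with $\Im\widetilde M\succeq0$. Fix $c_0>0$, and let $z=E+\ii\eta$ satisfy $|E|\leq1/c_0$ and $n^{-1+c_0}\leq\eta\leq1/c_0$. Suppose that $\|\widetilde M\|\leq C$ and $G-\widetilde M=O_\prec(\phi)$ at $z$, with a deterministic $\phi\in[n^{-1},n^{c_0/10}]$. Then, for deterministic $A$ of bounded norm,
\begin{equation}\label{eq:HKR}
\Pi(G)=O_\prec\bigl((1+\phi)^3\Psi\bigr),\quad\av{A\Pi(G)}\prec(1+\phi)^6\Psi^2,\quad\Psi^2=\frac{\|\Im\widetilde M\|+\phi+\eta}{n\eta}.
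\end{equation}

\begin{lem}\label{lem:light}
Fix $\epsilon>0$. For $E_+\leq E\leq C$ and $n^{-2/3+\epsilon}\leq\eta\leq2$,
\begin{equation}\label{eq:locallaw}
\av{G(z)-M(z)}\prec(n\eta)^{-1},\qquad G(z)-M(z)=O_\prec\bigl((n\sqrt\eta)^{-1/2}\bigr).
\end{equation}
At edge points and outer points, $G-M_0=O_\prec(\psi)$. At edge points,
\begin{equation}\label{eq:lower}
\bigl\|(\Im U^*GU)^{-1}\bigr\|\prec n^{1/3}.
\end{equation}
\end{lem}

\begin{proof}
Multiplying the definition of $\Pi$ by $M$ gives, for every matrix $A$,
\begin{equation}\label{eq:sce}
A-M=\av{A-M}MA-Q(A),\qquad Q(A)=M\Pi(A)+MA^\top A/n.
\end{equation}
First take $A=\widetilde M$. It has norm at most $1/\eta$, and by uniqueness it is continuous in $z$. At $\eta=2$, \eqref{eq:sce} gives $\|\widetilde M-M\|\leq C/n$. As long as $\|\widetilde M-M\|\leq c\sqrt\eta$ with $c$ small, Lemma~\ref{lem:det} and the trace of \eqref{eq:sce} give $|\av{\widetilde M-M}|\leq C/(n\sqrt\eta)$, and then the same bound for $\|\widetilde M-M\|$. By continuity, $\|\widetilde M-M\|\leq C/(n\sqrt\eta)\leq C\eta$ on the whole domain. We may thus use \eqref{eq:HKR} with $M$ in place of $\widetilde M$. By Ward's identity, the bounds in \eqref{eq:HKR} also hold for $Q=Q(G)$ in place of $\Pi(G)$.

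Let $\Delta=\av{G-M}$. Two applications of \eqref{eq:sce} yield
\begin{equation}\label{eq:quad}
(1-\av{M^2})\Delta=\Delta^2\av{M^2G}-\Delta\av{MQ}-\av Q.
\end{equation}
Fix a small $\varsigma<\epsilon/100$. We prove the bounds
\begin{equation}\label{eq:induct}
\Delta\prec n^{20\varsigma}(n\eta)^{-1},\qquad G-M=O_\prec\bigl(n^{22\varsigma}(n\sqrt\eta)^{-1/2}\bigr)
\end{equation}
by lowering $\eta$ in finitely many steps. At $\eta=2$ they follow from \eqref{eq:sce} and \eqref{eq:HKR} with $\phi=1$, since $\|MG\|\leq1/4$. Suppose they hold at $\eta'$. There $G-M=O_\prec(\sqrt{\eta'})$ and $\|\Im M\|\leq C\sqrt{\eta'}$. By \eqref{eq:move} we may take $\phi=n^{2\varsigma}\sqrt\eta$ for $\eta\in[n^{-\varsigma}\eta',\eta']$. Then \eqref{eq:quad} gives
\[
\sqrt\eta\,|\Delta|\leq n^{20\varsigma}\bigl(|\Delta|^2+(n\sqrt\eta)^{-1}\bigr)
\]
on an overwhelming event. By Lipschitz continuity this holds for all such $\eta$ at once. So either $|\Delta|\leq2n^{20\varsigma}/(n\eta)$ or $|\Delta|\geq n^{-20\varsigma}\sqrt\eta/2$. These ranges are separated because $n\eta^{3/2}\geq n^{3\epsilon/2}$, and continuity in $\eta$ selects the first. Now \eqref{eq:sce} gives the second bound in \eqref{eq:induct}. Since $\varsigma$ is arbitrary, \eqref{eq:locallaw} follows.

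At an outer point, $\Delta\prec n^{-1/2}$ and $\|M-M_0\|\leq Cn^{-1/2}$. Thus \eqref{eq:sce} and \eqref{eq:HKR} improve any valid $\phi\leq1$ to $n^{-1/2}+n^{-1/4}\phi^{1/2}$, and iteration gives $G-M_0=O_\prec(n^{-1/2})$.

Let $z$ be an edge point and $z'=E_++\ii n^{-2/3+\epsilon}$. By \eqref{eq:move}, \eqref{eq:locallaw} and Lemma~\ref{lem:det}, $G(z)-M_0=O_\prec(n^{-1/3+3\epsilon})$. Also $|x-z|\leq3|x-z'|$ for real $x$, so $\Im G(z)\succeq n^{-2\epsilon}\Im G(z')$. Finally, $\Im U^*M(z')U\succeq cn^{-1/3+\epsilon/2}I$, which dominates the error in \eqref{eq:locallaw}. Both remaining claims follow because $\epsilon$ is arbitrary.
\end{proof}

\subsection{Truncation}
We now regard $W$, $G$ and $H_n$ as functions of the array of noise entries. Given a constant $C_0$ and a sequence $\epsilon_n\to0$ with $\epsilon_n\geq n^{-1/4}$, call an array $\bx=(x_e)$ of independent variables \emph{admissible} if
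\[
\E x_e=0,\quad\E x_e^2=1,\quad\E|x_e|^3\leq C_0,\quad\E x_e^4\leq C_0\log n,\quad|x_e|\leq\epsilon_n\sqrt n.
\]

\begin{lem}\label{lem:trunc}
Under Assumption~\ref{ass:noise} there is an admissible array $\bx$ with $\E x_e^3=\E\eps_e^3+o(1)$ such that, with probability tending to one,
\[
|x_e-\eps_e|\leq o(n^{-1})(1+|\eps_e|)\quad\text{for all }e,\qquad\|W(\bx)-W(\eps)\|\leq n^{-3/4}.
\]
\end{lem}

\begin{proof}
Choose $\epsilon_n\geq2n^{-1/4}$ tending to zero so slowly that $t^4\P(|\eps_e|>t)\leq\epsilon_n^8$ for $t\geq n^{1/4}$. Put $t_n=\epsilon_n\sqrt n/2$. Then $\E[|\eps_e|^k;\,|\eps_e|>t_n]=o(n^{(k-4)/2})$ for $0\leq k\leq3$. In particular, with probability tending to one no entry exceeds $t_n$ in absolute value. Write $\eps_e\mathbf 1\{|\eps_e|\leq t_n\}=c_e+(1+c_e')x_e$ with $x_e$ standardized. Then $c_e=o(n^{-3/2})$ and $c_e'=o(n^{-1})$, and the moment bounds follow by integrating the tail. The matrix $W((c_e))$ has norm $o(n^{-1})$. Expanding the trace gives $\E\Tr W((c_e'x_e))^4=o(n^{-3})$, and Markov's inequality completes the proof.
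\end{proof}

Let $\xG$ be the array obtained in this way, with the same $\epsilon_n$, from Gaussian entries. Its third moments vanish. On an overwhelming event, $W(\xG)$ is within $n^{-100}$ of the Gaussian matrix in norm. All the Gaussian estimates and limits below therefore hold for $\xG$ as well.

\subsection{Resolvent estimates for admissible arrays}
For two independent admissible arrays $\bx,\bx'$, let $\by^t$ have entries $y_e=x_e$ with probability $t$ and $y_e=x_e'$ otherwise, independently over $e$. This array is again admissible. Let $\by[e\to x]$ be $\by$ with $y_e$ replaced by $x$, and let $\partial_e=\partial/\partial y_e$. Then
\begin{equation}\label{eq:interp}
\frac d{dt}\E\Phi(\by^t)=\sum_e\E\bigl[\Phi(\by^t[e\to x_e])-\Phi(\by^t[e\to x_e'])\bigr],
\end{equation}
also when $\Phi$ has $\bx$ as a further argument. The \emph{$e$-segment} through $\by$ is $\{\by[e\to x]:|x|\leq\epsilon_n\sqrt n\}$, and $|\cdot|_e$ denotes the supremum of the absolute value over it. If $\Phi$ depends only on $\by$ and the third moments of $\bx$ and $\bx'$ agree, Taylor's formula gives
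\begin{equation}\label{eq:lind}
\Bigl|\frac d{dt}\E\Phi(\by^t)\Bigr|\leq C\log n\sum_e\E|\partial_e^4\Phi|_e.
\end{equation}
We have $\partial_e^kG=(-1)^kk!\,n^{-k/2}(GJ_e)^kG$. Suppose that the four entries of $G$ indexed by $\{i,j\}$ are bounded by $C$ at one point of an $e$-segment. By the Woodbury identity, the resolvent at any other point of it is
\begin{equation}\label{eq:wood}
G-GP_eQ_eP_e^*G,\qquad P_e=(\be_i\ \be_j),\qquad\|Q_e\|\leq C\epsilon_n.
\end{equation}
Hence $|G_{ui}|+|G_{uj}|$ and $|G_{iv}|+|G_{jv}|$ change by bounded factors along the segment, and
\begin{equation}\label{eq:deriv}
|\partial_e^kG_{uv}|_e\leq Cn^{-k/2}\bigl(|G_{ui}|+|G_{uj}|\bigr)\bigl(|G_{iv}|+|G_{jv}|\bigr),\qquad1\leq k\leq4.
\end{equation}

\begin{lem}\label{lem:heavy}
For an admissible array, an edge or outer point $z$, and deterministic unit vectors $u,v$, the following hold.
\begin{enumerate}
\item[(a)] The event $\{|G_{uv}|\leq C\}$ is overwhelming, and $\|Gv\|_p+\|G^*v\|_p\prec1$.
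\item[(b)] $\E|(G-M_0)_{uv}|^2\prec\psi^2$.
\item[(c)] At outer points, $\E\|(G-M_0)v\|_4^4+\E\|(G^*-M_0)v\|_4^4\prec n^{-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\bx$ be the given array, and let $x_e'$ be the standardized two-point variable with the same third moment as $x_e$. The $x_e'$ are uniformly bounded, so Lemma~\ref{lem:light} gives all three claims for $\by^0=\bx'$.

(a) Fix $0<\epsilon<1/100$, and let $\mathcal V=\{u,v,\be_1,\dots,\be_n\}$. Let $(Z_\nu)$ be the family of the functions
\[
|G_{ww'}|^2\qquad\text{and}\qquad\sum_{a=1}^n\bigl(n^{-2\epsilon}|(G^\#w)_a|^2+n^{-2/p}\bigr)^{p/2},
\]
where $w,w'\in\mathcal V$ and $G^\#\in\{G,G^*\}$. Put
\[
Z=\frac1{\log n}\log\sum_\nu n^{Z_\nu},\qquad\pi_\nu=n^{Z_\nu-Z}.
\]
Then $\sum\pi_\nu=1$ and $\max Z_\nu\leq Z\leq\max Z_\nu+3$. For some constant $K_0$, the event $\{Z(\by^0)\leq K_0\}$ is overwhelming. It suffices to show the same for $\{Z(\by^1)\leq K_0+1\}$.

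Suppose that $Z\leq K_0+1$ at some point of the $e$-segment through $\by$. Let $g_{\nu,e}$ be the sum of $|G_{wa}|+|G_{aw}|$ over $a\in\{i,j\}$ and over the one or two vectors $w$ occurring in $Z_\nu$. Thus $g_{\nu,e}\leq C$. By \eqref{eq:wood} and the triangle inequality in $\ell^p$, every $Z_\nu$ varies by $O(\epsilon_n)$ along the segment. So $Z$ varies by $O(\epsilon_n)$, each $\pi_\nu$ by a factor $n^{o(1)}$, and each $g_{\nu,e}$ by a bounded factor.

On the segment, $n^{-\epsilon}\|\partial_e^kG^\#w\|_p\leq Cn^{-k/2}g_{\nu,e}$. The derivatives of order $k\le p$ of the function $\zeta\mapsto(|\zeta|^2+n^{-2/p})^{p/2}$ are at most $C(|\zeta|^2+n^{-2/p})^{(p-k)/2}$. The higher ones vanish if $p=2$, and the fourth is at most $Cn^{1/3}$ if $p=3$. H\"older's inequality and \eqref{eq:deriv} therefore give, for both types of $Z_\nu$,
\[
|\partial_e^kZ_\nu|_e\leq Cn^{-k/2}g_{\nu,e}\quad(1\le k\leq3),\qquad|\partial_e^4Z_\nu|_e\leq Cn^{-2}\bigl(g_{\nu,e}+n^{1/3}g_{\nu,e}^4\bigr).
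\]
For a fixed smooth $\chi$, the chain rule now yields
\[
|\partial_e^4\chi(Z)|_e\leq n^{-2+o(1)}\sum_\nu\pi_\nu\bigl(g_{\nu,e}+n^{1/3}g_{\nu,e}^4\bigr),
\]
with the right side evaluated at $\by$. If $Z(\by)\leq K_0+2$, then $\|G^\#w\|_3\leq Cn^\epsilon$, and so $\sum_eg_{\nu,e}\leq Cn^{5/3+\epsilon}$ and $\sum_eg_{\nu,e}^4\leq Cn^{1+4\epsilon}$.

Fix $K_0\leq K<K'\leq K_0+1$, and let $\chi$ increase from $0$ to $1$ on $[(K+K')/2,K']$. If $|\partial_e^4\chi(Z)|_e\neq0$, the preceding bounds apply and $K<Z(\by)\leq K_0+2$. Thus \eqref{eq:lind} gives
\[
\sup_t\P\bigl(Z(\by^t)>K'\bigr)\leq\P\bigl(Z(\by^0)>K_0\bigr)+n^{-1/4}\sup_t\P\bigl(Z(\by^t)>K\bigr).
\]
Iterating over an arbitrarily large fixed number of levels in $[K_0,K_0+1]$ proves (a).

(b) Apply \eqref{eq:lind} to $\Phi=|(G-M_0)_{uv}|^2$. By (a) and \eqref{eq:deriv},
\[
\sum_e|\partial_e^4\Phi|_e\prec n^{-1}\bigl(\|G^*u\|_2^2+\|Gv\|_2^2\bigr)\prec n^{-2/p}.
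\]

(c) Take $\Phi=\|(G-M_0)v\|_4^4$ and put $k_{a,e}=(|G_{ai}|+|G_{aj}|)(|G_{iv}|+|G_{jv}|)$. By \eqref{eq:deriv},
\[
|\partial_e^4\Phi|_e\prec n^{-2}\sum_a\bigl(|(G-M_0)_{av}|^3k_{a,e}+k_{a,e}^4\bigr).
\]
Part (a) with $p=2$ gives $\sum_ek_{a,e}\prec n$, $\sum_{a,e}k_{a,e}^4\prec n$ and $\|(G-M_0)v\|_3\prec1$. The right side of \eqref{eq:lind} is therefore $O_\prec(n^{-1})$. The proof for $G^*$ is the same.
\end{proof}

\subsection{Linearization of the outliers}
The points $z_\ell=\rho_\ell+\ii n^{-1/2}$ are outer points, with $M_0=(D-\vartheta_\ell)^{-1}$. Define
\[
Y_\ell=-\vartheta_\ell^2\sqrt n\,\Re\bigl(V_\ell^*G(z_\ell)V_\ell+\vartheta_\ell^{-1}I\bigr).
\]

\begin{lem}\label{lem:linear}
Let the noise be Gaussian or admissible, and suppose that $\lambda_1(H_0)\leq E_++o_\P(1)$. Then replacing $z_\ell$ by $\rho_\ell$ changes $Y_\ell$ by $o_\P(1)$, and
\[
\sqrt n(\lambda_{p_\ell+b}-\rho_\ell)=a_\ell\lambda_b(Y_\ell)+o_\P(1),\qquad b\leq k_\ell.
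\]
\end{lem}

\begin{proof}
With probability tending to one, $\mathcal R(z)=U^*G(z)U+\omega(z)^{-1}I$ is analytic, with bounded second derivative, on a disk of fixed radius around $\rho_\ell$. By Lemma~\ref{lem:light} or Lemma~\ref{lem:heavy}(b), it is $O_\P(n^{-1/2+\epsilon})$ at $z_\ell$ and at $z_\ell+n^{-1/4}$, for every $\epsilon>0$. Hence $\mathcal R'(z_\ell)=O_\P(n^{-1/4+\epsilon})$. Uniformly over real $x=\rho_\ell+\xi/\sqrt n$ with $|\xi|\leq n^{1/10}$, we obtain $\mathcal R(x)=\Re\mathcal R(z_\ell)+o_\P(n^{-1/2})$. Since $\Re(1/\omega(z_\ell))=\vartheta_\ell^{-1}+O(1/n)$, the first claim follows.

Let $x>\lambda_1(H_0)$. Computing the inertia of $\left(\begin{smallmatrix}H_0-x&U\\U^*&-\Theta^{-1}\end{smallmatrix}\right)$ from each of its two Schur complements shows that $\cnt(H_n,x)+r$ is the number of negative eigenvalues of $\Theta^{-1}+U^*G(x)U$. Since $\omega'(\rho_\ell)=1/a_\ell$, the diagonal block of this matrix belonging to $V_\ell$ is
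\[
\vartheta_\ell^{-2}n^{-1/2}\bigl(a_\ell^{-1}\xi I-Y_\ell+o_\P(1)\bigr).
\]
The complementary block has bounded inverse and $r+p_\ell$ negative eigenvalues. The off-diagonal blocks are $O_\P(n^{-1/2+\epsilon})$, so they contribute $o_\P(n^{-1/2})$ to the Schur complement. Thus $\cnt(H_n,x)-p_\ell$ is the number of negative eigenvalues of $a_\ell^{-1}\xi I-Y_\ell+o_\P(1)$, uniformly in $\xi$. As $\|Y_\ell\|=O_\P(n^\epsilon)$, this proves the second claim.
\end{proof}

\section{Eigenvalue fluctuations under Gaussian noise}\label{app:gauss}

In this section the noise is Gaussian. Write $E(\xi)=E_++\gamma n^{-2/3}\xi$. Fix real numbers $\xi_1,\dots,\xi_q$ and integers $n_1,\dots,n_q$, and put
\begin{equation}\label{eq:iota}
\begin{aligned}
\iota&=\mathbf 1\{\cnt(H_n,E(\xi_l))=m+n_l\text{ for all }l\},\\
\pi_\infty&=\P\bigl(\#\{k:\Xi_k>\xi_l\}=n_l\text{ for all }l\bigr).
\end{aligned}
\end{equation}
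Let $H^\circ$ be the compression of $H_n$ to the orthogonal complement of the first $m$ factor planes.

\subsection{Soft-edge fluctuations}

\begin{propo}\label{prop:edge}
We have $\E\iota\to\pi_\infty$. For fixed $\xi$, the sequence $n^{-2/3}/\dist(E(\xi),\spec H_n)$ is tight, and $\cnt(H_n,E(\xi))=m+\cnt(H^\circ,E(\xi))$ with probability tending to one.
\end{propo}

\begin{proof}
\emph{Step 1: the kernel when $m=0$.} Let $N=\lfloor n/2\rfloor$, and let $\mathsf g$ be the density of $\mathcal N(0,1/n)$. Assume first that $\theta_1,\dots,\theta_N$ are distinct and positive. By Theorems 1.1 and 3.1 of \citet{FILZ}, with their $B=0$ and $t=1/n$, the positive eigenvalues of $H_n$ have a joint density proportional to
\[
\det\bigl[x_k^{\,n-2j}\bigr]_{j,k\leq N}\ \det\bigl[\mathsf g_j(x_k)\bigr]_{j,k\leq N},\qquad\mathsf g_j(x)=\mathsf g(x-\theta_j)+(-1)^n\mathsf g(x+\theta_j).
\]
Put $P(w)=\det(w-\ii S_n)$ and
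\[
Q_j(y)=\frac1\ii\sqrt{\frac n{2\pi}}\int_{\ii\R}\frac{2\theta_jP(w)}{(w^2-\theta_j^2)P'(\theta_j)}\,\ee^{n(w-y)^2/2}\,dw.
\]
The fraction is a polynomial of degree $n-2$, with the parity of $n$, and it equals $\delta_{jk}$ at $\theta_k$. On polynomials, the integral inverts convolution with $\mathsf g$ and preserves degree and parity. Hence $\int_0^\infty Q_j\mathsf g_k=\delta_{jk}$. The positive eigenvalues thus form a biorthogonal ensemble, which is determinantal with kernel $K(x,y)=\sum_j\mathsf g_j(x)Q_j(y)$ \citep{Bo}.

Let $\mathcal C$ and $\mathcal C'$ be the images of the $\zeta$ and $\zeta'$ contours of \eqref{eq:Ktau} under $\zeta\mapsto\theta_*+\zeta/(\gamma n^{1/3})$. For $x,y\geq E(-C)$ and large $n$ we claim that
\begin{equation}\label{eq:kernel}
K(x,y)=\frac n{(2\pi\ii)^2}\int_{\mathcal C'}\int_{\mathcal C}\frac{\ee^{n(w-y)^2/2}P(w)}{\ee^{n(z-x)^2/2}P(z)}\,\frac{2z}{w^2-z^2}\,dz\,dw.
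\end{equation}
Indeed, $x$ and $y$ lie to the right of both vertices, since $E_+-\theta_*\geq c$. The Gaussian factors therefore decay at least exponentially in the sectors involved. This lets us move the contour in $Q_j$ to $\mathcal C'$, and evaluate the $z$ integral by the residues to the left of $\mathcal C$. The poles $\pm\theta_j$ produce $K(x,y)$. The only other pole is $z=-w$. It contributes a multiple of $\int_{\mathcal C'}\ee^{-nw(x+y)}dw$, which is zero. The law of the eigenvalues and the right side of \eqref{eq:kernel} are continuous in the strengths, so the formula gives a correlation kernel also when strengths coincide or vanish.

\emph{Step 2: the limit when $m=0$.} We have $P(w)=\det(w-D)\prod_{j\leq r}(1-\theta_j^2/w^2)$. By \eqref{eq:b}, for $w=\theta_*+h$,
\[
\ee^{n(w-E_+)^2/2}\det(w-D)=\mathrm{const}\cdot\exp\sum_kF(h/b_k),\qquad F(u)=\log(1+u)-u+\frac{u^2}2.
\]
For $h=\zeta/(\gamma n^{1/3})$ with fixed $\zeta$, the sum tends to $\zeta^3/3$. Since $F'(u)=u^2/(1+u)$,
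\[
\frac d{dt}\Re F(t\ee^{\ii\alpha})=t^2\,\frac{\cos3\alpha+t\cos2\alpha}{|1+t\ee^{\ii\alpha}|^2}.
\]
So $\Re F\leq-c\min(t^3,t)$ for $\alpha=\pm\pi/4$, and $\Re F\geq c\min(t^3,t)$ for $\alpha=\pm3\pi/4$. Moving the vertex of the rays from $\zeta=0$ to $A\pm1$ changes the sum by at most $C+C\min(|\zeta|^2,n^{1/3}|\zeta|)$, because $|F'(u)|\leq C\min(|u|^2,|u|)$ for $|\arg u|\leq3\pi/4$. On $\mathcal C$ the real part of the sum is therefore at least $c\min(|\zeta|^3,n^{2/3}|\zeta|)-C$. On $\mathcal C'$ the same holds with the opposite sign.

Apart from $1/(w-z)$, the rational factors in \eqref{eq:kernel} are
\[
\frac{2z}{w+z}\prod_{j\leq r}\frac{w-\theta_j}{z-\theta_j}\cdot\frac{(w+\theta_j)z^2}{(z+\theta_j)w^2}.
\]
On the contours, $|w+z|$, $|z+\theta_j|$, $|w|$ and $n^{1/3}|z-\theta_j|$ are bounded below. This expression is thus bounded by a fixed polynomial in $|\zeta|+|\zeta'|$, and it converges to the product in \eqref{eq:Ktau}. Set $x=E(\xi)$ and $y=E(\xi')$. Up to a conjugation of the kernel, the integrand depends on $\xi,\xi'$ through $\ee^{(\zeta-A)\xi-(\zeta'-A)\xi'}$. For $\xi,\xi'\geq-C$, this is at most $\ee^{-\xi-\xi'}\ee^{C'(1+|\zeta|+|\zeta'|)}$ in modulus.

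By dominated convergence, a conjugate of $\gamma n^{-2/3}K(E(\xi),E(\xi'))$ converges to a conjugate of $K_\tau$ and is bounded by $C\ee^{-\xi-\xi'}$. With Hadamard's inequality, the Fredholm series for the joint generating function of the counts converge. Hence $\E\iota\to\pi_\infty$, and the bound on the one-point function gives the tightness claim. The limit process has infinitely many points: by interlacing, the counts differ by at most $r$ from those of $H_0$, whose limit is the Airy process.

\emph{Step 3: $m\geq1$.} Split $U$ and $\Theta$ into the parts $U_1,\Theta_1$ belonging to $j\leq m$ and the remaining parts $U_2,\Theta_2$. Steps 1 and 2 apply to $H'=H_0+U_2\Theta_2U_2^*$, whose resolvent we call $G'$. Let $E=E(\xi)$. At $z=E+\ii n^{-2/3}$, Lemma~\ref{lem:light} gives
\begin{align*}
U_1^*G'U_1&=U_1^*GU_1-U_1^*GU_2\bigl(\Theta_2^{-1}+U_2^*GU_2\bigr)^{-1}U_2^*GU_1\\
&=-\theta_*^{-1}I+O_\prec(n^{-1/3}).
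\end{align*}
Here we used $U_1^*M_0U_2=0$, \eqref{eq:lower}, and the bound $\|A^{-1}\|\leq\|(\Im A)^{-1}\|$, valid when $\Im A$ is positive definite. By \eqref{eq:move} and the tightness claim for $H'$, we obtain $U_1^*G'(E)U_1=-\theta_*^{-1}I+o_\P(1)$.

The Schur complement of the block $H^\circ-E$ in $H'-E$ is thus $-\theta_*I+o_\P(1)$, with no positive eigenvalue. In $H_n-E$ it is $\Theta_1-\theta_*I+o_\P(1)$, with $m$ positive eigenvalues. By additivity of inertia,
\[
\cnt(H_n,E)-m=\cnt(H^\circ,E)=\cnt(H',E)
\]
with probability tending to one. This proves the first and the last claim. Applying it at $\xi\pm\varsigma$ with $\varsigma$ small gives tightness.
\end{proof}

\subsection{Joint outlier and soft-edge fluctuations}
Fix Hermitian matrices $T_\ell$ and put $Y=\sum_\ell\Tr T_\ell Y_\ell$. The next proof adapts the conditioning argument of \citet[Appendix C]{BEF}.

\begin{propo}\label{prop:joint}
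We have
\[
\E[\ee^{\ii Y}\iota]=\pi_\infty\exp\Bigl(-\frac12\sum_\ell a_\ell^{-1}\Tr T_\ell^2\Bigr)+o(1),
\]
and the matrices $Y_\ell$ are tight.
\end{propo}

\begin{proof}
Proposition~\ref{prop:edge} with $r=0$ gives $\lambda_1(H_0)=E_++o_\P(1)$, so Lemma~\ref{lem:linear} applies. With probability tending to one, $\av{G-M}$ is analytic and bounded near $\rho_\ell$, and it is real on the real axis. By \eqref{eq:locallaw} it is $O_\prec(n^{-2/3})$ at $\rho_\ell+\ii n^{-1/3}$. The real and imaginary parts of its Taylor expansion show that its value at $\rho_\ell$ is $o_\P(n^{-1/2})$ and that its derivative there is $o_\P(1)$.

Compress $H_0$ to the complement of the first $m$ planes, and let $G_\ell^\circ$ be the resolvent of the compression at $\rho_\ell$. By interlacing,
\[
\frac1n\Tr G_\ell^\circ=\vartheta_\ell-\rho_\ell+o_\P(n^{-1/2}),\qquad\frac1n\Tr(G_\ell^\circ)^2=a_\ell^{-1}-1+o_\P(1).
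\]
By orthogonal invariance, the blocks of $W$ relative to the span of these planes and its complement are independent. The matrices $\sqrt nV_\ell^*WV_\ell$ are independent standard GUE matrices; see \eqref{eq:alpha} below. The projections $\mathcal Z_\ell$ of $\sqrt nWV_\ell$ to the complement are independent and have i.i.d.\ standard complex Gaussian entries. The Schur complement formula and a conditional variance bound give $(U_1^*G(\rho_\ell)U_1)^{-1}=-\vartheta_\ell I+O_\P(n^{-1/2})$. Expanding the inverse to first order, we get
\[
Y_\ell=\sqrt n\,V_\ell^*WV_\ell-\frac1{\sqrt n}\bigl(\mathcal Z_\ell^*G_\ell^\circ\mathcal Z_\ell-\Tr G_\ell^\circ\cdot I\bigr)+o_\P(1).
\]
In particular, $Y_\ell$ is tight.

Condition on $H^\circ$, which determines all the $G_\ell^\circ$, and diagonalize $G_\ell^\circ$ and $T_\ell$. The trace of $T_\ell$ against the second term becomes a sum of independent centered exponential variables, with coefficients $O(n^{-1/2})$ and total variance $n^{-1}\Tr(G_\ell^\circ)^2\,\Tr T_\ell^2$. By Lyapunov's theorem,
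\[
\E[\ee^{\ii Y}\mid H^\circ]=\exp\Bigl(-\frac12\sum_\ell a_\ell^{-1}\Tr T_\ell^2\Bigr)+o_\P(1).
\]
By Proposition~\ref{prop:edge}, $\iota$ agrees with a function of $H^\circ$ with probability tending to one. The claim follows.
\end{proof}

\section{Comparison with Gaussian noise}\label{app:compare}

Let $\bx$ be admissible, with $\kappa_e=\E x_e^3$. Let $\by=\by^t$ interpolate between an independent array $\bx'=\xG$ at $t=0$ and $\bx$ at $t=1$. All bounds are uniform in $t$.

\subsection{A replacement principle}

\begin{Def}
Let $Z$ be a smooth function of the array whose derivatives of orders one to four are bounded by a power of $n$. Put $A_{k,e}=|\partial_e^kZ(\by)|$ for $k=1,2$, and $A_{k,e}=|\partial_e^kZ|_e$ for $k=3,4$. We call $Z$ \emph{tame with drift} $\fb$, where $\fb$ is deterministic, if the following hold.
\begin{enumerate}
\item[(T1)] $A_{k,e}\prec n^{(1-k)/2}$ for $1\le k\leq4$, and
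\begin{alignat*}{2}
\sum_e\E A_{1,e}^3&\prec n^{-1/2},\qquad&\sum_e\E A_{2,e}^{3/2}&\prec1,\\
\sum_e\E A_{3,e}&\prec n^{1/6},&\sum_e\E A_{4,e}&\prec n^{-1/3}.
\end{alignat*}
\item[(T2)] $\E|\sum_ec_e\partial_eZ|\prec n^{-1/6}(\sum_e|c_e|^2)^{1/2}$ for deterministic $c_e\in\C$.
\item[(T3)] $\E|\frac16\sum_e\kappa_e\partial_e^3Z-\fb|\prec n^{-1/6}$.
\end{enumerate}
\end{Def}

Tameness is preserved by adding constants and by taking real and imaginary parts. By Minkowski's inequality, it is also preserved by integrating a uniformly tame family against a deterministic complex measure of total variation $n^{o(1)}$.

\begin{propo}\label{prop:compare}
Let $Z=(Z_1,\dots,Z_d)$ consist of a fixed number of real tame functions, and denote the drift of $Z_\nu$ by $\fb^{(\nu)}$. Let $\varphi:\R^d\to\C$ be smooth, with all derivatives of orders zero to four bounded by $n^{o(1)}$. Let $\iota$ be an indicator function of the array that is locally constant at every point where $Z\in\operatorname{supp}\varphi$. Put $\Phi=\iota\,\varphi(Z)$ and $\Phi_\nu=\iota\,(\partial_\nu\varphi)(Z)$. Finally, let $L=\sum_eL_e(x_e)$ be real, with $\sum_e\E L_e(x_e)^2\prec1$. Then
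\[
\frac d{dt}\E\bigl[\ee^{\ii L}\Phi(\by^t)\bigr]=\sum_\nu\fb^{(\nu)}\E\bigl[\ee^{\ii L}\Phi_\nu(\by^t)\bigr]+O(n^{-1/25}).
\]
\end{propo}

Note that $L$ is evaluated at $\bx$ for every $t$.

\begin{proof}
In this proof $\lesssim$ hides deterministic factors $n^{o(1)}$. The function $\Phi$ is smooth, and its derivatives are $\iota$ times those of $\varphi(Z)$. Let $A_{k,e}$ be summed over the components of $Z$, and let $A_{k,e}^0$ be its value at $\by[e\to0]$. Then $A_{k,e}^0$ is independent of $(x_e,x_e',y_e)$, and it equals $A_{k,e}$ for $k\geq3$. The event $\{|y_e|\leq2\}$ has probability at least $3/4$, and on it
\[
A_{2,e}^0\leq A_{2,e}+2A_{3,e},\qquad A_{1,e}^0\leq A_{1,e}+2A_{2,e}+2A_{3,e}.
\]
By independence, (T1) therefore holds for the $A_{k,e}^0$. Put $h_e=\sum_{k=1}^4(A_{k,e}^0)^{1/k}$. From (T1) and H\"older's inequality,
\begin{equation}\label{eq:h}
h_e\prec1,\qquad\sum_e\E h_e^4\prec n^{-1/6},\qquad\sum_e\E\bigl[(A_{1,e}^0)^3+A_{1,e}^0A_{2,e}^0\bigr]\prec n^{-1/6}.
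\end{equation}

Write $\Phi^e(x)=\Phi(\by[e\to x])$. For $1\leq k\leq4$ and $|x|\leq\epsilon_n\sqrt n$ we have
\begin{equation}\label{eq:taylor}
\Bigl|\Phi^e(x)-\sum_{l<k}(\Phi^e)^{(l)}(0)\frac{x^l}{l!}\Bigr|\lesssim(h_e|x|)^k.
\end{equation}
Indeed, if $h_e|x|\leq1$, then $|\partial_e^lZ|\leq3h_e^l$ between $0$ and $x$ for $1\le l\leq4$, and Taylor's formula applies. If $h_e|x|>1$, each term on the left satisfies the bound by itself. In the same way, \eqref{eq:taylor} with $k=1$ holds for $\Phi_\nu$.

Let $L^{(e)}=L-L_e(x_e)$ and $\sigma_e^2=\E L_e(x_e)^2$. The $e$th term of \eqref{eq:interp} is
\[
\E\Bigl[\ee^{\ii L^{(e)}}\bigl\{1+(\ee^{\ii L_e(x_e)}-1)\bigr\}\bigl(\Phi^e(x_e)-\Phi^e(x_e')\bigr)\Bigr].
\]
Use \eqref{eq:taylor} with $k=4$ for the first summand in braces and with $k=2$ for the second. Integrating over $x_e$ and $x_e'$, we obtain
\[
\E\Bigl[\ee^{\ii L^{(e)}}\Bigl(\frac{\kappa_e}6(\Phi^e)'''(0)+c_e(\Phi^e)'(0)\Bigr)\Bigr],\qquad c_e=\E\bigl[(\ee^{\ii L_e(x_e)}-1)x_e\bigr],
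\]
with an error $\lesssim\E[h_e^4+\sigma_eh_e^2]$. Note that $|c_e|\leq\sigma_e$. At $\by[e\to0]$ we have $\partial_e\Phi=\sum_\nu\Phi_\nu\partial_eZ_\nu$ and
\[
\Bigl|\partial_e^3\Phi-\sum_\nu\Phi_\nu\partial_e^3Z_\nu\Bigr|\lesssim(A_{1,e}^0)^3+A_{1,e}^0A_{2,e}^0.
\]

We now replace $L^{(e)}$ by $L$ and $\by[e\to0]$ by $\by$. The four factors $\ee^{\ii L^{(e)}}$, $\Phi_\nu$, $\partial_eZ_\nu$ and $\partial_e^3Z_\nu$ change, up to $n^{o(1)}$, by at most
\[
|L_e(x_e)|,\qquad h_e|y_e|,\qquad h_e^2|y_e|+h_e^3y_e^2,\qquad h_e^4|y_e|,
\]
respectively. The resulting error is $\lesssim\E[\sigma_e^2h_e+\sigma_e(h_e^2+h_e^3)+h_e^4]$. By \eqref{eq:h}, $\max_e\E h_e\prec n^{-1/24}$. Together with the Cauchy--Schwarz inequality, this shows that all the errors sum to $O_\prec(n^{-1/24})$. What remains is
\[
\sum_\nu\E\Bigl[\ee^{\ii L}\Phi_\nu(\by)\sum_e\Bigl(\frac{\kappa_e}6\partial_e^3Z_\nu+c_e\partial_eZ_\nu\Bigr)\Bigr],
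\]
and (T2) and (T3) complete the proof.
\end{proof}

\subsection{Tame functions of the resolvent}
For $e=(i,j)$ put
\[
K_e=(M_0)_{jj}\be_i\be_i^\top+(M_0)_{ii}\be_j\be_j^\top,\qquad N_0=\frac1n\sum_e\kappa_e(M_0)_{ii}(M_0)_{jj}J_e.
\]

\begin{lem}\label{lem:tame}
Let $u,v$ be deterministic unit vectors. At an edge point, $n^{1/3}G_{uv}$ is tame with drift zero. At an outer point,
\[
R_{uv}=\sqrt n(G-M_0)_{uv}+\sum_e\Bigl[(M_0J_eM_0)_{uv}\,y_e-\frac{(M_0K_eM_0)_{uv}}{\sqrt n}(y_e^2-1)\Bigr]
\]
is tame with drift $-(M_0N_0M_0)_{uv}$.
\end{lem}

\begin{proof}
Put
\begin{gather*}
t_i=|(M_0)_{ui}|+|(M_0)_{iv}|,\qquad d_i=|(G-M_0)_{ui}|+|(G-M_0)_{iv}|,\\
g_i=t_i+d_i,\qquad\Delta_i=|(G-M_0)_{ii}|.
\end{gather*}
By Lemma~\ref{lem:heavy}, we may work on an overwhelming event where all $g_i$ and all entries of $G$ are bounded. The same lemma gives
\begin{equation}\label{eq:g}
\begin{gathered}
\|g\|_p\prec1,\qquad\|g\|_2\prec\sqrt n\,\psi,\qquad\|g\|_1\prec n\psi,\\
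\sum_j(|G_{ij}|+|G_{ji}|)\prec n\psi,\qquad\E d_i^2+\E\Delta_i^2\prec\psi^2.
\end{gathered}
\end{equation}

\emph{Condition (T1).} For $k=3,4$ and both functions, \eqref{eq:deriv} gives $A_{k,e}\leq C\psi^{-1}n^{-k/2}(g_i^2+g_j^2)$. Hence $\sum_eA_{k,e}\prec n^{2-k/2}\psi$, as required. At an edge point,
\[
A_{1,e}\leq Cn^{-1/6}g_ig_j,\qquad A_{2,e}\leq Cn^{-2/3}(g_i^2+g_j^2),
\]
and $\|g\|_3\prec1$ gives the remaining bounds.

At an outer point the leading terms cancel. Indeed,
\begin{align*}
\partial_eR_{uv}&=-(GJ_eG-M_0J_eM_0)_{uv}-2n^{-1/2}(M_0K_eM_0)_{uv}\,y_e,\\
\partial_e^2R_{uv}&=2n^{-1/2}(GJ_eGJ_eG-M_0K_eM_0)_{uv},
\end{align*}
and the diagonal part of $J_eGJ_e$ is $G_{jj}\be_i\be_i^\top+G_{ii}\be_j\be_j^\top$. Therefore
\begin{align*}
A_{1,e}&\leq C\bigl(d_ig_j+g_id_j+n^{-1/2}(t_i^2+t_j^2)|y_e|\bigr),\\
A_{2,e}&\leq Cn^{-1/2}\bigl(d_ig_i+d_jg_j+t_i^2\Delta_j+t_j^2\Delta_i+g_ig_j\bigr).
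\end{align*}
By Lemma~\ref{lem:heavy}(c), $\E\|d\|_3^3\leq(\E\|d\|_2^2\,\E\|d\|_4^4)^{1/2}\prec n^{-1/2}$. This gives $\sum_e\E A_{1,e}^3\prec n^{-1/2}$. Moreover, $\sum_it_i^{3/2}\le\sum_ig_i^{3/2}\prec n^{1/4}$, so
\[
\E\sum_i(d_ig_i)^{3/2}\leq C\E\|d\|_3^3+C\sum_it_i^{3/2}\E d_i^{3/2}\prec n^{-1/2}.
\]
It follows that $\sum_e\E A_{2,e}^{3/2}\prec n^{-3/4}(n^{1/2}+n^{1/4}+n^{1/2})\prec1$.

\emph{Condition (T2).} For a deterministic matrix $N$, write
\[
GNG-M_0NM_0=(G-M_0)NM_0+GN(G-M_0).
\]
Lemma~\ref{lem:heavy}(b), applied to each row of $N$, gives $\E\|N(G-M_0)v\|_2^2\prec\psi^2\|N\|_{\rm F}^2$. Since $\|G^*u\|_2\prec\sqrt n\,\psi$,
\begin{equation}\label{eq:GNG}
\E\bigl|(GNG-M_0NM_0)_{uv}\bigr|\prec(\psi+\sqrt n\,\psi^2)\|N\|_{\rm F}\prec n^{-1/6}\|N\|_{\rm F}.
\end{equation}
Take $N=\sum c_eJ_e$. At an edge point the sum in (T2) is $-n^{-1/6}(GNG)_{uv}$. At an outer point it is $-(GNG-M_0NM_0)_{uv}$ plus a sum of independent centered terms whose standard deviation is at most $Cn^{-1/2}\|N\|_{\rm F}$. In both cases (T2) follows.

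\emph{Condition (T3).} For both functions, $\frac16\partial_e^3Z=-\psi^{-1}n^{-3/2}((GJ_e)^3G)_{uv}$. A diagonal matrix $B$ satisfies $J_eBJ_eBJ_e=B_{ii}B_{jj}J_e$. Hence
\begin{multline*}
\bigl|((GJ_e)^3G)_{uv}-(M_0)_{ii}(M_0)_{jj}(GJ_eG)_{uv}\bigr|\\
\leq Cg_ig_j(\Delta_i+\Delta_j)+C(g_i^2+g_j^2)(|G_{ij}|+|G_{ji}|).
\end{multline*}
By \eqref{eq:g}, the expected sum of the right side over $e$ is $O_\prec(n^2\psi^3)$. Thus $\frac16\sum_e\kappa_e\partial_e^3Z$ differs from $-(\sqrt n\,\psi)^{-1}(GN_0G)_{uv}$ by $O_\prec(\sqrt n\,\psi^2)$ in $L^1$. Now apply \eqref{eq:GNG}, noting that $\|N_0\|_{\rm F}\leq C$. The prefactor $(\sqrt n\,\psi)^{-1}$ is $n^{-1/6}$ at an edge point and $1$ at an outer point, which gives the stated drifts.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\subsection{Edge fluctuations: proof of Theorem~\ref{thm:main}(i)}\label{app:main1}
By Lemma~\ref{lem:trunc} and Weyl's inequality, we may replace the noise by an admissible array $\bx$. Since $\{\lambda_{m+k}\leq E\}=\{\cnt(H_n,E)<m+k\}$, it suffices to prove $\E\iota(\bx)\to\pi_\infty$ for every indicator $\iota$ of the form \eqref{eq:iota}. We construct a cutoff on whose support $\iota$ is locally constant.

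Let $E$ be one of the levels $E(\xi_l)$, and let $z=E+\ii\eta$ be an edge point. Put
\[
Z_1=n^{1/3}\av{G(z)},\qquad Z_2=n^{1/3}\bigl(\Theta^{-1}+U^*G(z)U\bigr),\qquad Z_3=n^{-1/3}U^*G(z)^2U.
\]
When $r=0$, all terms involving $Z_2$ and $Z_3$ are omitted. By Lemma~\ref{lem:tame}, all entries of $Z_1,Z_2,Z_3$ are tame with drift zero. For $Z_3$ this uses Cauchy's formula for $G^2=dG/dz$ on the circle of radius $\eta/2$ around $z$. The Woodbury identity gives
\begin{equation}\label{eq:Seta}
\mathcal S(\eta):=\sum_k\frac{\eta^2}{(\lambda_k-E)^2+\eta^2}=n^{2/3}\eta\,\Im\bigl[Z_1-\Tr(Z_2^{-1}Z_3)\bigr].
\end{equation}

For Gaussian noise, Lemma~\ref{lem:light} and Ward's identity show that $\Im Z_1$, $\|Z_2^{-1}\|$ and $\|Z_3\|$ are $O_\prec(1)$. Together with Proposition~\ref{prop:edge}, this lets us choose a deterministic sequence $\Lambda_n\to\infty$ with $\Lambda_n=n^{o(1)}$ such that
\[
\mathcal S(n^{-2/3})\leq\Lambda_n,\qquad\dist(E,\spec H_n)\geq n^{-2/3}/\Lambda_n
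\]
with probability tending to one. Fix $\eta=n^{-2/3}\Lambda_n^{-2}$. On this event,
\[
\mathcal S(\eta)\leq\Lambda_n^{-4}(1+\Lambda_n^2)\,\mathcal S(n^{-2/3})\leq2/\Lambda_n.
\]
For this $\eta$, choose $1\leq\Lambda_n'=n^{o(1)}$ such that $\|Z_2^{-1}\|_{\rm F}^2+\|Z_3\|_{\rm F}^2\leq\Lambda_n'/4$ with probability tending to one, again for Gaussian noise.

Let $\chi:\R\to[0,1]$ be smooth, equal to one on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. Consider
\[
\chi\Bigl(\frac{\|Z_2^{-1}\|_{\rm F}^2+\|Z_3\|_{\rm F}^2}{\Lambda_n'}\Bigr)\ \chi\Bigl(\Lambda_n^{-2}\Im\bigl[Z_1-\Tr(Z_2^{-1}Z_3)\bigr]\Bigr),
\]
extended by zero to singular $Z_2$. This is a smooth function of $(Z_1,Z_2,Z_3)$ whose derivatives up to order four are bounded by $n^{o(1)}$. Let $\varphi_0$ be the product of these functions over the $q$ levels. On its support $\mathcal S(\eta)\leq1/2$ at every level. By \eqref{eq:Seta}, no level is then an eigenvalue of $H_n$, so $\iota$ is locally constant.

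We regard $\varphi_0$ also as a function of the array. By construction, $\E\varphi_0(\xG)\to1$. Apply Proposition~\ref{prop:compare} with $L=0$, first to $\varphi_0$ and then to $\iota\varphi_0$. This gives
\begin{equation}\label{eq:cutoff}
\E\varphi_0(\bx)\to1,\qquad\E[\iota\varphi_0](\bx)-\E[\iota\varphi_0](\xG)\to0.
\end{equation}
Since $0\leq\varphi_0\leq1$, we conclude that $\E\iota(\bx)=\E\iota(\xG)+o(1)\to\pi_\infty$.\hfill$\Box$

\subsection{Joint fluctuations: proof of Theorem~\ref{thm:main}(ii)}\label{app:main2}
Fix Hermitian matrices $T_\ell$. Let $\alpha_e$, $\beta_e$, $\fb$, $Y$ and $\mathcal Y$ be the real numbers obtained from $\alpha_{\ell,e}$, $\beta_{\ell,e}$, $\fb_\ell$, $Y_\ell$ and $\mathcal Y_\ell$ by applying $\sum_\ell\Tr(T_\ell\,\cdot)$.

We first check \eqref{eq:Gamma}. A matrix $N=\sum_\ell V_\ell T_\ell V_\ell^*$ satisfies $N\bar N=0$. Its entrywise real and imaginary parts therefore both have squared Frobenius norm $\frac12\sum_\ell\Tr T_\ell^2$. Since $\alpha_e=2\Im(N_{ij})$,
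\begin{equation}\label{eq:alpha}
\sum_e\alpha_e^2=\sum_\ell\Tr T_\ell^2,\qquad2\sum_iN_{ii}^2\leq\sum_\ell\Tr T_\ell^2.
\end{equation}
Write $\sqrt n\,\beta_e=q_{ij}+q_{ji}$ with $q_{ij}=\sum_\ell\mu_{\ell,j}(V_\ell T_\ell V_\ell^*)_{ii}$. Then $\sum_{i,j}|q_{ij}q_{ji}|\leq C$. For each $j$, apply the inequality in \eqref{eq:alpha} to the matrices $\mu_{\ell,j}T_\ell$. Since $n^{-1}\sum_j\mu_{\ell,j}^2\leq\av{(\vartheta_\ell-D)^{-2}}=1-a_\ell$, we get
\[
2\sum_e\beta_e^2\leq\sum_\ell\bigl(1-a_\ell+O(1/n)\bigr)\Tr T_\ell^2.
\]
As $a_\ell^{-1}-1-(1-a_\ell)=(1-a_\ell)^2/a_\ell\geq c$, the form \eqref{eq:Gamma} is positive definite for large $n$. These bounds also show that $\sum_e(|\alpha_e|+|\beta_e|)\leq Cn$, that $\fb$ is bounded, and that $\mathcal Y$ is bounded in $L^2$.

Let $\bx$ be the array from Lemma~\ref{lem:trunc}, and define
\[
L(\by)=\sum_e\bigl[\alpha_ey_e+\beta_e(y_e^2-1)\bigr],\qquad R=Y-L.
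\]
At $z_\ell$ we have $M_0V_\ell=-V_\ell/\vartheta_\ell$ and $(M_0)_{ii}=-\mu_{\ell,i}$. Hence $R$ is the real part of $-\sum_\ell\vartheta_\ell^2\Tr(T_\ell R^{(\ell)})$, where $R^{(\ell)}$ is the matrix of the functions $R_{uv}$ of Lemma~\ref{lem:tame} at $z_\ell$, with $u,v$ running over the columns of $V_\ell$. By that lemma, $R$ is tame with a real drift $\fb+o(1)$; the $o(1)$ accounts for the truncation of the third moments.

Apply Proposition~\ref{prop:compare} with $L(\bx)$ and $\Phi=\iota\varphi_0\ee^{\ii R}$. The function $\mathsf u(t)=\E[\ee^{\ii L(\bx)}\Phi(\by^t)]$ satisfies $\mathsf u'=\ii\fb\mathsf u+o(1)$. At $t=1$ the two exponentials combine into $\ee^{\ii Y}$. At $t=0$ the two factors are independent. Removing the cutoff by \eqref{eq:cutoff}, we obtain
\begin{equation}\label{eq:factor}
\E[\ee^{\ii Y}\iota](\bx)=\ee^{\ii\fb}\ \E\ee^{\ii L(\bx)}\ \E[\ee^{\ii R}\iota](\xG)+o(1).
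\end{equation}

To identify the last factor, use \eqref{eq:factor} with $\bx$ replaced by a copy of $\xG$, for which the drift is zero. The left side is then given by Proposition~\ref{prop:joint}. For a standard Gaussian $\zeta$,
\[
\E\ee^{\ii\alpha\zeta+\ii\beta(\zeta^2-1)}=\ee^{-\ii\beta}(1-2\ii\beta)^{-1/2}\exp\Bigl(-\frac{\alpha^2}{2(1-2\ii\beta)}\Bigr).
\]
Since $\max_e|\beta_e|\to0$, it follows that
\begin{equation}\label{eq:LG}
\E\ee^{\ii L(\xG)}=\exp\Bigl(-\frac12\sum_e\alpha_e^2-\sum_e\beta_e^2\Bigr)+o(1),
\end{equation}
which is bounded away from zero. Dividing by it and using \eqref{eq:alpha} and \eqref{eq:Gamma}, we find
\[
\E[\ee^{\ii R}\iota](\xG)=\pi_\infty\E\exp\Bigl(\ii\sum_\ell\Tr T_\ell\Gamma_\ell\Bigr)+o(1).
\]
By Lemma~\ref{lem:trunc}, $L(\bx)-L(\eps)\to0$ in probability. So \eqref{eq:factor} becomes
\[
\E[\ee^{\ii Y}\iota](\bx)=\pi_\infty\E\ee^{\ii\mathcal Y}+o(1).
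\]

Every subsequence has a further subsequence along which the $a_\ell$ converge and $(\mathcal Y_\ell)$ converges in law. Along it, L\'evy's continuity theorem shows that $(Y_\ell)$ has the same limit, jointly with the counts and independently of their limit. Section~\ref{app:main1} with $r=0$ gives $\lambda_1(H_0)=E_++o_\P(1)$. Lemma~\ref{lem:linear} therefore converts the $Y_\ell$ into the outliers, and Lemma~\ref{lem:trunc} returns us to the original noise.\hfill$\Box$

\subsection{Proofs of Corollaries~\ref{cor:directions} and~\ref{cor:weak}}
For Gaussian noise, Corollary~\ref{cor:directions}(i) follows from \eqref{eq:LG}, \eqref{eq:alpha} and \eqref{eq:Gamma}. For dense directions, $\sum_e\beta_e^2\to0$ and $\max_e|\alpha_e|\to0$. By Lyapunov's theorem and \eqref{eq:alpha}, the sums $\sum_e\alpha_{\ell,e}\eps_e$ converge to independent standard GUE matrices. Adding $\Gamma_\ell$ raises the variance parameter from $1$ to $a_\ell^{-1}$.

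In Corollary~\ref{cor:directions}(ii) we have $\mu_{1,i}=1/\theta$, $a_1=1-\theta^{-2}$ and
\begin{equation}\label{eq:sparse}
L(\eps)=\eps_{12}+\frac1{2\theta\sqrt n}\sum_{j\geq3}(\eps_{1j}^2+\eps_{2j}^2-2)+o_\P(1).
\end{equation}
Moreover, $\fb_1\to0$ and $\operatorname{Var}\Gamma_1\to(\theta^2-1)^{-1}-\theta^{-2}$. The second term in \eqref{eq:sparse} converges to $\mathcal N(0,(\E\eps^4-1)/(2\theta^2))$, which gives the claim.

For Corollary~\ref{cor:weak}, the last term of \eqref{eq:f} and its first two derivatives are $O(\Sigma_n/n)$ on $[1,\infty)$. Hence $\theta_*\to1$ and $\gamma\to1$, and Assumption~\ref{ass:signal} holds for large $n$ with no critical factors. Theorem~\ref{thm:main}(i) gives $n^{2/3}(\lambda_{m+1}-E_+)\Rightarrow\TW_2$. Finally,
\[
2+\frac{2\Sigma_n}{n\theta_*^3}\leq f(\theta_*)=E_+\leq f(1)\leq2+\frac{C\Sigma_n}n.
\]
Thus $n^{2/3}(E_+-2)\to0$ if and only if $\Sigma_n=o(n^{1/3})$.\hfill$\Box$

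\subsection{Necessity: proof of Theorem~\ref{thm:sharp}}
(i) We extend the large-entry argument of \citet{LY} to $m+1$ eigenvalues. Let $K>0$ and $K'=K+1+1/\delta$. If \eqref{eq:tail} fails, then $\P(|\eps|>K'\sqrt n)\geq cn^{-2}$ along a subsequence. Split the indices into $m+1$ blocks of nearly equal size. With probability bounded away from zero, each block contains a pair $e$ with $|\eps_e|>K'\sqrt n$. On this event choose the first such pair in every block. The choice is independent of the entries joining different blocks, so the entries of $W$ joining different chosen pairs are $o_\P(1)$. The principal submatrix of $W$ on the $2(m+1)$ chosen indices therefore has $m+1$ eigenvalues above $K'-o_\P(1)$. Interlacing and $\|S_n\|\leq1/\delta$ give $\lambda_{m+1}\geq K+1-o_\P(1)$ on this event.

(ii) Sufficiency is contained in Corollary~\ref{cor:directions}(ii). Conversely, suppose that the sequence is tight. By part (i), \eqref{eq:tail} holds. Take $T_1=1$ and use the notation of Section~\ref{app:main2}; the tameness of $R$ did not require a fourth moment. Lemmas~\ref{lem:trunc} and~\ref{lem:linear} show that $Y(\bx)$ is tight. Proposition~\ref{prop:compare}, applied with no factor $\ee^{\ii L}$ and no indicator, gives
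\[
\E\ee^{\ii tR(\bx)}=\ee^{\ii t\fb}\,\E\ee^{\ii tR(\xG)}+o(1)\qquad\text{for each }t\in\R.
\]
Since $R(\xG)$ is tight by Proposition~\ref{prop:joint}, L\'evy's theorem along subsequences shows that $R(\bx)$ is tight. Hence $L(\bx)$ and $L(\eps)$ are tight. By \eqref{eq:sparse}, a sum of $2(n-2)$ i.i.d.\ copies of $\eps^2-1$ is then $O_\P(\sqrt n)$. By the converse of the central limit theorem, $\eps^2$ has finite variance.\hfill$\Box$

\end{document}
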